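\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\tw}{\mathrm{tower}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Line}{\mathsf{Line}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\col}{\mathrm{col}}

\title{\LARGE \bf Bisimilarity Control by Two Nondeterministic Supervisors: Tower-Complete under Full Observation, Undecidable with One Unobservable Controllable Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisimilarity control asks for a closed loop that is bisimilar to a given specification automaton. For one supervisor, a small model theorem shows that exponentially many states suffice. This paper studies two nondeterministic supervisors that observe the same events but control different sets of events. Under full observation, we prove that deciding their existence is TOWER-complete, so the problem is decidable but has no elementary algorithm. This holds for a one-state plant over a fixed alphabet, with each supervisor controlling every event but one. In that setting, the smallest supervisors for an $N$-state specification have, in the worst case, a size that is a tower of twos of height $\Theta(N)$. The same bounds hold for decomposing an automaton into two nondeterministic parallel components up to bisimilarity. If one jointly controllable event is unobservable to both supervisors, the problem becomes undecidable, already for a fixed deterministic plant with two states.
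\end{abstract}

\section{INTRODUCTION}
Bisimilarity \cite{milner} compares the branching behavior of two systems as well as the strings they generate. It is therefore a natural control objective for discrete event systems (DESs) with nondeterministic plants or specifications. The basic questions are whether a specification can be achieved, how large the supervisors must be, and which part of an unachievable specification can be retained.

For a single supervisor these questions have been studied extensively. Zhou, Kumar and Jiang proved a small model theorem, by which it suffices to search among supervisors whose states are sets of pairs of plant and specification states \cite{zkj}. Zhou and Kumar extended it to partial observation \cite{zk}, and Takai gave an existence condition and a synthesis method \cite{takai}. With a different supervisor model, Liu, Lin and Dziong introduced simulation-based controllability and observability \cite{lld}. Sun, Lin and Liu then asked for the largest achievable part of a specification and computed supremal subautomata by a lattice iteration, under a sufficient condition \cite{sll}. Their paper is our starting point. Maximal permissiveness for simulation requirements is treated in \cite{li,wang}.

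Much less is known when control is divided. Sun, Lin and Chen solved decentralized bisimilarity control for deterministic supervisors with exponential complexity, and proposed nondeterministic supervisors for further study \cite{slc}. A closely related problem is to write an automaton as a parallel composition up to bisimilarity. Castellani, Mukund and Thiagarajan solved it for deterministic components and left the nondeterministic case open \cite{cmt}. Karimadini and Lin treated deterministic specifications and their natural projections \cite{kl}. The familiar undecidability results for decentralized control of languages use supervisors with different observations \cite{tripakis,thistle}. Arnold and Walukiewicz studied nondeterministic controllers for general branching-time requirements, where private choices are a further source of undecidability \cite{aw}. To our knowledge, neither a non-elementary lower bound nor undecidability was known for matching a finite automaton by supervisors with identical observations.

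Identical observations might seem to be the easy case. Deterministic supervisors that see the same events can each run a copy of one central supervisor. Nondeterministic supervisors, however, cannot see each other's choices. This paper determines the cost of that difference.
\begin{itemize}
\item Under full observation, the problem for two supervisors is TOWER-complete. For every large $N$, some achievable specification with at most $N$ states needs supervisors whose size is at least a tower of $\lfloor N/9\rfloor$ twos. Both statements also hold for decomposition into two components (Theorem \ref{main}).
\item A tower of linear height always suffices if the supervisors have the same observable events and these include all controllable events (Theorem \ref{small}).
\item With one jointly controllable event hidden from both supervisors, the problem is undecidable (Theorem \ref{undec}).
\end{itemize}

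The upper bound is a short folding argument based on a lemma from \cite{jkm}. The lower bounds are the main contribution. They borrow the private timing signals of Pnueli and Rosner \cite{pr} and the standard encoding of computations by tilings \cite{bgg}. Nested sets are a known source of non-elementary bounds, for instance in product modal logics \cite{gjl}, and our use of redundant branches is in the spirit of defender's forcing \cite{js}. The new difficulty is that a specification must list all behavior of the closed loop. It thus has to check a huge computation while the closed loop reveals almost nothing about it. Propositions \ref{matrix} and \ref{test} make this possible.

Section II fixes the notation. Sections III and IV treat full and partial observation. Section V gives an example, and Section VI concludes.

\section{Preliminary}
\subsection{Discrete Event System}
An automaton $G=(X,\Sigma,x_0,\delta,X_m)$ has a state set $X$, a finite event set $\Sigma$, an initial state $x_0$, a transition function $\delta:X\times\Sigma\to2^X$ and marked states $X_m$. The elements of $\delta(x,\sigma)$ are the $\sigma$-successors of $x$, and $x$ \emph{enables} $\sigma$ if it has one. The automaton \emph{ignores} $\sigma$ if $\delta(x,\sigma)=\{x\}$ for all $x$. In a product of automata over $\Sigma$, the $\sigma$-successors of a tuple are all tuples of $\sigma$-successors, and a tuple is marked if all its entries are.

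A bisimulation is a relation in which related states agree on marking, and every $\sigma$-successor of either is related to some $\sigma$-successor of the other. We write $\simeq$ for bisimilarity. Automata are bisimilar if their initial states are.

As in \cite{zkj}, supervisors act by synchronization with the plant.

\begin{Definition}
Given a finite plant $G$, a finite specification $R$, an observable set $\Sigma_o$ and controllable sets $\Sigma_{c,1},\dots,\Sigma_{c,m}$, an $i$th \emph{supervisor} is a possibly infinite automaton $S_i$ over $\Sigma$ such that:

(1) every state enables every event outside $\Sigma_{c,i}$;

(2) every transition on an event outside $\Sigma_o$ is a self-loop.

\noindent The specification is \emph{achievable} if $G\times S_1\times\dots\times S_m\simeq R$ for some supervisors.
\end{Definition}

\begin{Definition}
Given $\Sigma=\Sigma_1\cup\Sigma_2$, a finite automaton $R$ is \emph{decomposable} if $R\simeq S_1\times S_2$ for some automata $S_i$ that ignore the events outside $\Sigma_i$.
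\end{Definition}

The latter product is the usual parallel composition of automata over $\Sigma_1$ and $\Sigma_2$.

Write $x\simeq_0y$ if $x$ and $y$ agree on marking. Write $x\simeq_{k+1}y$ if, in addition, each $\sigma$-successor of either is $\simeq_k$-equivalent to a $\sigma$-successor of the other. These equivalences contain $\simeq$ and are preserved by products. The following fact is known \cite{jkm}.

\begin{Lemma}\label{jkm}
Let $R$ have $N$ states. Suppose that the initial states of $S$ and $R$ are $\simeq_N$-equivalent and that every reachable state of $S$ is $\simeq_N$-equivalent to a state of $R$. Then $S\simeq R$.
\end{Lemma}
\begin{IEEEproof}
A partition of $N$ states can be strictly refined at most $N-1$ times, so $\simeq_{N-1}$ and $\simeq_N$ coincide on $R$. Let $x$ be reachable and $x\simeq_Nq$. Their transitions can be matched with targets $x'\simeq_{N-1}q'$. Choose $q''$ in $R$ with $x'\simeq_Nq''$. Then $q'\simeq_{N-1}q''$, and hence $q'\simeq_Nq''\simeq_Nx'$. So $\simeq_N$ is a bisimulation between the reachable part of $S$ and $R$.
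\end{IEEEproof}

\subsection{Towers and Tilings}
Let $\tw(0)=1$ and $\tw(k+1)=2^{\tw(k)}$. The class TOWER consists of the problems decidable in time $\tw(e(n))$ for some elementary function $e$. Hardness refers to elementary many-one reductions, and no TOWER-hard problem is decidable in elementary time \cite{schmitz}.

A \emph{machine} is a deterministic Turing machine that starts in cell 1 of a blank tape and never moves to the left of that cell. It \emph{rejects} if it enters a designated halting state. It \emph{returns at time $T$} if $T\ge1$ is the first time at which its initial configuration recurs. In that case its configurations at times $0,\dots,T-1$ are distinct.

\begin{Definition}
Given a finite set $A$, an element $\alpha_0\in A$ and a set $B$ of blocks $\beta:\{0,1\}^2\to A$, a \emph{tiling} of $\{0,\dots,h\}^2$ or of $\mathbb Z_n^2$ is a map into $A$ that takes the value $\alpha_0$ at $(0,0)$ and has all its $2\times2$ blocks in $B$. The first coordinate numbers the rows.
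\end{Definition}

\begin{Lemma}\label{tiling}
From a machine $\mathcal M$ one can compute $(A,\alpha_0,B)$ in polynomial time such that:

(1) If $\mathcal M$ returns at time $T$, then $\mathbb Z_n^2$ has a tiling for $n=T(T+3)$. Moreover, for $h\ge2T+2$, the first $T$ rows of every tiling of $\{0,\dots,h\}^2$ are distinct.

(2) If $\mathcal M$ rejects, then $\{0,\dots,h\}^2$ has no tiling for large $h$.
\end{Lemma}
\begin{IEEEproof}
Use the usual symbols for a tape cell with or without the head, and a wall symbol. Add special copies $\mathtt W$, $\mathtt H$, $\mathtt B$ of the wall, the initial head symbol and the blank. Impose the following rules, of which only the first distinguishes a copy from its original.
\begin{itemize}
\item The right neighbor of $\mathtt W$ is $\mathtt H$, that of $\mathtt H$ is $\mathtt B$, and that of $\mathtt B$ is $\mathtt B$ or $\mathtt W$.
\item A wall remains a wall in the next row. Any other symbol evolves by the local rule of $\mathcal M$, with neighboring walls read as blanks.
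\item No head is immediately to the left of a wall, and the rejecting state does not occur.
\end{itemize}
The rules concern windows of two rows and three columns. Let $A$ consist of the pairs of horizontally adjacent symbols, let $\alpha_0=(\mathtt W,\mathtt H)$, and let $B$ consist of the blocks that encode legal windows.

If $\mathcal M$ returns at time $T$, write its computation between walls at distance $T+3$, using the special copies in row 0. Periodic repetition tiles $\mathbb Z_n^2$.

Now suppose that $\mathcal M$ makes at least $T$ steps, and take a tiling with $h\ge2T+2$. Let $\ell$ be the column of the second wall in row 0, or $\infty$ if there is none. By induction on $i\le T$, row $i$ shows cells $1,\dots,\min(\ell-1,h-i)$ of the configuration at time $i$, and the head is then in a cell numbered at most $\min(\ell-2,i+1)$. Indeed, the second rule gives the next row, which includes the head, and the third keeps the head away from the wall. Hence row $i$ determines the configuration at time $i$. This gives the distinct rows in (1), and also (2).
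\end{IEEEproof}

\section{Full Observation}
We first bound the size of supervisors from above. We then build three specifications, for matrices, tests and lines, and combine them into a matching lower bound.

\subsection{A Small Model Theorem}

\begin{Theorem}\label{small}
Let $G$ have state set $X$, let $R$ have $N$ states, and assume $\Sigma_{c,i}\subseteq\Sigma_o$ for all $i$. If $R$ is achievable, then it is achievable by supervisors with at most $\tw(N+O(|\Sigma|+|X|+m))$ states. Likewise, a decomposable automaton with $N$ states has components with at most $\tw(N+O(|\Sigma|))$ states.
\end{Theorem}
\begin{IEEEproof}
Take a solution $S_1,\dots,S_m$ and put $S_0=G$. For decomposition, omit $S_0$ and put $\Sigma_o=\Sigma_1\cap\Sigma_2$. In both cases, each event outside $\Sigma_o$ is ignored by all but at most one factor.

Let $P:\Sigma^*\to\Sigma_o^*$ be the projection, and let $X_i(w)$ be the set of states of $S_i$ reached by strings with projection $w$. Every tuple in $\prod_iX_i(w)$ is reachable in the product, because between two observable events the factors can make their unobservable moves one after another.

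Let $\gamma(x)$ be the $\simeq_N$-class of $x$, except that $\gamma(x)=x$ for states of $S_0$. Put $\kappa(w)=(\gamma(X_i(w)))_i$. For each value $k$ of $\kappa$, fix a string $w_k$ with $\kappa(w_k)=k$. For each $g\in k_i$, fix $\pi_i(k,g)\in X_i(w_k)$ with $\gamma(\pi_i(k,g))=g$.

Define $S_i'$ on the pairs $(k,g)$ with $g\in k_i$. Its initial state is $(\kappa(\epsilon),\gamma(x_{0i}))$, where $x_{0i}$ is initial in $S_i$. The state $(k,g)$ is marked if $\pi_i(k,g)$ is. For each $\sigma$-successor $x'$ of $\pi_i(k,g)$, it has the $\sigma$-successor
\[
\bigl(\kappa(w_kP(\sigma)),\gamma(x')\bigr).
\]
Enabled events are preserved and ignored events remain ignored, so the new automata are again supervisors or components. Induction on $j\le N$ shows that $(k,g)\simeq_jx$ whenever $\gamma(x)=g$. Also, $(k,x)\mapsto x$ is a bisimulation from $S_0'$ to $G$.

In a reachable state of $\prod_iS_i'$, all factors hold the same $k$. This state is therefore $\simeq_N$-equivalent to a tuple in $\prod_iX_i(w_k)$. That tuple is reachable in the old product, so it is bisimilar to a state of $R$. The initial states are $\simeq_N$-equivalent as well. Lemma \ref{jkm} gives $\prod_iS_i'\simeq R$, and $S_0'$ may be replaced by $G$.

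The number of $\simeq_j$-classes is at most $\nu_j$, where $\nu_0=2$ and $\nu_{j+1}=2^{|\Sigma|\nu_j+1}$. Since $4|\Sigma|\nu_{j+1}\le2^{4|\Sigma|\nu_j}$, we have $\nu_N\le\tw(N+8|\Sigma|)$. For $i\ge1$, the automaton $S_i'$ has at most $\nu_N2^{|X|+m\nu_N}$ states, with $|X|=0$ and $m=2$ for decomposition.
\end{IEEEproof}

\begin{Remark}\label{member}
Enumerating all automata within this bound and testing bisimilarity decides both problems of Theorem \ref{small}. Hence both belong to TOWER.
\end{Remark}

\subsection{Matrix Specification}
From now on $\Sigma$ consists of the 19 events
\[
\lambda_1,\lambda_2,\quad t,t_1,t_2,c,\quad a,b,\rho,u,\quad r,\quad e_1,\dots,e_6,z,z',
\]
with $\Sigma_{c,1}=\Sigma\setminus\{\lambda_2\}$ and $\Sigma_{c,2}=\Sigma\setminus\{\lambda_1\}$. All states that we construct are marked.

\begin{Definition}
A pair $(S_1,S_2)$ of automata is \emph{admissible} if every state of $S_1$ enables $\lambda_2$ and every state of $S_2$ enables $\lambda_1$.
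\end{Definition}

These are exactly the supervisor pairs under full observation. We write $x$ for states of $S_1$ and $y$ for states of $S_2$. The product state $(x,y)$ enables $\lambda_1$ exactly when $x$ does, and $\lambda_2$ exactly when $y$ does.

The expression $F+\sigma\cdot Y+\sigma'\cdot Y'$ denotes a state with self-loops on the events in $F$, with $\sigma$-successor set $Y$ and with $\sigma'$-successor set $Y'$. Summands may be added or omitted. In particular, a set $F\subseteq\Sigma$ alone denotes a state with self-loops only. A \emph{constructed} state of $S_1$ always has an additional, unwritten $\lambda_2$-loop, and a constructed state of $S_2$ has an unwritten $\lambda_1$-loop. Each constructed state reaches only finitely many states. Specification states have no unwritten loops.

The first proposition realizes very large Boolean matrices with few specification states. It also provides a certificate that forces a row to consist of ones.

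\begin{Proposition}\label{matrix}
Given an odd $d\ge3$, there are specification states $V_0,V_1,O,C$, which reach $4d+O(1)$ states in total, and constructed states $x^*$ and $y^\circ$, such that:

(1) In any admissible pair, if $(x,y)\simeq C$, then $(x,y')\not\simeq V_0$ for every $y'$.

(2) For every finite $0/1$ matrix $(m_{ij})$ with at most $\tw(d-1)$ rows, there are constructed states $x_i,y_j$ with
\[
(x_i,y_j)\simeq V_{m_{ij}},\quad(x^*,y_j)\simeq V_1,\quad(x_i,y^\circ)\simeq O,\quad(x^*,y^\circ)\simeq C.
\]
\end{Proposition}
\begin{IEEEproof}
Put $E=\{e_1,\dots,e_6\}$, $\Phi=E\cup\{z,z'\}$ and
\begin{align*}
\Omega&=\{\{\lambda_1\}\}\cup\{\{\varphi\},\{\lambda_1,\varphi\}:\varphi\in\Phi\}\cup\{\{e,z\}:e\in E\},\\
\Omega'&=\{\emptyset,\{\lambda_1,r\}\}\cup\{\{\varphi\},\{\lambda_1,r,\varphi\}:\varphi\in\Phi\}.
\end{align*}
Define
\begin{align*}
D_1&=t\cdot\Omega,&D_k&=t\cdot\{M_{k-1}\},\\
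M_1&=t\cdot(\Omega\cup\{\emptyset\}),&M_k&=t\cdot\{M_{k-1},D_{k-1}\},\\
O_1&=t\cdot\Omega',&O_k&=t\cdot\{O_{k-1}\},\\
C_1&=t\cdot(\Omega'\cup\{\{r\}\}),&C_k&=\begin{cases}t\cdot\{C_{k-1}\}&k\text{ even},\\t\cdot\{C_{k-1},O_{k-1}\}&k\text{ odd},\end{cases}
\end{align*}
for $2\le k\le d$. Take $V_0=D_d$, $V_1=M_d$, $O=O_d$ and $C=C_d$.

(1) We show by induction that $(x,y)\simeq C_k$ excludes $(x,y')\simeq D_k$ for odd $k$, and excludes $(x,y')\simeq M_k$ for even $k$. All successors below are $t$-successors.

Let $k=1$. The successor $\{r\}$ of $C_1$ gives a successor $x_1$ of $x$ that enables $r$ but not $\lambda_1$. For $\varphi\in\Phi$, the successor $\{\lambda_1,r,\varphi\}$ gives a successor $y_\varphi$ of $y$ that enables $r$ and $\varphi$. The pair $(x_1,y_\varphi)$ enables $r$ but not $\lambda_1$, and the only such successor of $C_1$ is $\{r\}$. Hence $x_1$ does not enable $\varphi$. If $(x,y')\simeq D_1$, then $y'$ has a successor $y_1$, and $(x_1,y_1)$ enables no event of $\Phi\cup\{\lambda_1\}$. This is impossible, since every member of $\Omega$ enables one.

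Let $k$ be even. Pairing any successor of $x$ with a successor of $y$ gives a state bisimilar to $C_{k-1}$. So no successor of $(x,y')$ is bisimilar to $D_{k-1}$, and $(x,y')\not\simeq M_k$.

Let $k\ge3$ be odd. Some successor $(x_1,y_1)$ of $(x,y)$ is bisimilar to $C_{k-1}$. If $(x,y')\simeq D_k$, then pairing $x_1$ with a successor of $y'$ gives a state bisimilar to $M_{k-1}$. The induction hypothesis excludes this.

(2) Define the padding sets
\begin{align*}
\mathcal P_1&=\{\{e,z\}:e\in E\}\cup\{\{z,z'\}\}\cup\{\{\lambda_1,r,\varphi\}:\varphi\in\Phi\},\\
\mathcal Q_1&=\{E\cup\{z\},E\cup\{z'\}\},
\end{align*}
and $\mathcal P_k=\mathcal Q_k=\emptyset$ for $k\ge2$. Let $n_0=6$ and $n_k=2^{n_{k-1}/2}$. These numbers are even, and $n_k\ge4\,\tw(k)$.

We define states $x^k_i,y^k_i$ for $1\le i\le n_k$, starting from $x_i^0=\{e_i\}$ and $y_i^0=(E\setminus\{e_i\})\cup\{z\}$. For $I,J\subseteq\{1,\dots,n_{k-1}\}$ with $|I|\ge1$ and $|J|\ge2$, put
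\[
x^k[I]=t\cdot(\mathcal P_k\cup\{x_i^{k-1}:i\in I\}),\qquad y^k[J]=t\cdot(\mathcal Q_k\cup\{y_j^{k-1}:j\in J\}).
\]
Split the $n_{k-1}$ indices into pairs, and list as $I_1,\dots,I_{n_k}$ the sets containing exactly one index of each pair. Let $x_i^k=x^k[I_i]$ and $y_i^k=y^k[I_i^{\,c}]$, where $I_i^{\,c}$ is the complement. We claim that, for $k\ge1$,
\begin{equation}\label{disj}
(x^k[I],y^k[J])\simeq\begin{cases}D_k&I\cap J=\emptyset,\\M_k&I\cap J\ne\emptyset.\end{cases}
\end{equation}
In particular, $(x_i^k,y_j^k)$ is bisimilar to $D_k$ for $i=j$ and to $M_k$ for $i\ne j$.

For $k=1$, the pairs in $\mathcal P_1\times\mathcal Q_1$ give exactly $\Omega$. Pairs with one padding state give members of $\Omega$. The pair $(x_i^0,y_j^0)$ gives $\{e_i\}\in\Omega$ for $i\ne j$ and $\emptyset$ for $i=j$. For $k\ge2$, a pair $i\ne j$ always occurs in $I\times J$, and a pair $i=j$ occurs exactly when $I$ meets $J$. This proves \eqref{disj}.

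Next put $y_1^\circ=t\cdot\{\{r,\varphi\}:\varphi\in\Phi\}$ and $x_1^*=t\cdot(\mathcal P_1\cup\{\{r\}\})$. For $k\ge2$ put
\[
y_k^\circ=t\cdot\{y_{k-1}^\circ\},\qquad x_k^*=\begin{cases}t\cdot\{x_{k-1}^*\}&k\text{ even},\\t\cdot\{x_{k-1}^*,x_1^{k-1}\}&k\text{ odd}.\end{cases}
\]
Against the successors of $y_1^\circ$, the set $\mathcal P_1$ gives exactly $\Omega'$, the states $x_i^0$ add nothing, and $\{r\}$ adds $\{r\}$. Induction gives $(x^k[I],y_k^\circ)\simeq O_k$ and $(x_k^*,y_k^\circ)\simeq C_k$. Against any successor of $y^1[J]$, the state $\{r\}$ gives $\emptyset$. By induction, using $|J|\ge2$, the pair $(x_k^*,y^k[J])$ is bisimilar to $M_k$ for odd $k$ and to $D_k$ for even $k$.

Finally, number the rows of the matrix by indices at most $n_{d-1}-2$. Take $x^*=x_d^*$, $y^\circ=y_d^\circ$, $x_i=x^d[\{i\}]$ and
\[
y_j=y^d[\{i:m_{ij}=1\}\cup\{n_{d-1}-1,n_{d-1}\}].
\]
The four required equivalences follow.
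\end{IEEEproof}

A tilde denotes the mirror image of this construction, in which $S_1,S_2$ and $\lambda_1,\lambda_2$ are interchanged.

\subsection{Test Specification}
The next specification checks that two local colors satisfy a relation, without revealing the colors. The relation being checked may depend arbitrarily on the pair of local states.

Identify two finite color sets $A,B$ with $\{1,\dots,|A|\}$ and $\{1,\dots,|B|\}$. For $\alpha,\beta\ge0$, let $L_{\alpha,\beta}$ have the $\lambda_1$-successor $L_{\alpha-1,\beta}$ if $\alpha>0$ and the $\lambda_2$-successor $L_{\alpha,\beta-1}$ if $\beta>0$.

\begin{Definition}
For $\alpha\in A$, $\beta\in B$ and bits $\xi,\eta$, let
\[
\Out(\alpha,\beta,\xi,\eta)=c\cdot\{L_{\alpha,\beta}\}+t_1\cdot\{V_\xi\}+t_2\cdot\{\tilde V_\eta\}.
\]
Given $H\subseteq A\times B$, the state $\Test(H)$ has only $t$-transitions. They lead to all $\Out(\alpha,\beta,\xi,\eta)$ with $(\alpha,\beta)\in H$ or $\xi\eta=0$, and to the five states
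\begin{equation}\label{five}
\begin{gathered}
\{\lambda_2\}+t_1\cdot\{O\},\quad\{\lambda_2\}+t_1\cdot\{C\},\\
\{\lambda_1\}+t_2\cdot\{\tilde O\},\quad\{\lambda_1\}+t_2\cdot\{\tilde C\},\quad\{\lambda_1,\lambda_2\}.
\end{gathered}
\end{equation}
\end{Definition}

\begin{Proposition}\label{test}
(1) In any admissible pair, the states can be given colors $\col(x)\in A$ and $\col(y)\in B$ such that, for every $H$,
\[
(x,y)\simeq\Test(H)\ \Longrightarrow\ (\col(x),\col(y))\in H.
\]

(2) Let $I,J$ be index sets with $2|A||I|\le\tw(d-1)$ and $2|B||J|\le\tw(d-1)$. Given colors $\alpha_i,\beta_j$ and relations $H_{ij}$ containing $(\alpha_i,\beta_j)$, there are constructed states with $(x_i,y_j)\simeq\Test(H_{ij})$ for all $i\in I$, $j\in J$.
\end{Proposition}
\begin{IEEEproof}
(1) Call a $t$-successor of $x$ a \emph{witness} if it does not enable $\lambda_1$ and has a $t_1$-successor $x''$ with $(x'',y'')\simeq C$ for some state $y''$. Fix one witness of $x$ and one $c$-successor of that witness. Let $\col(x)$ be the length of the longest $\lambda_1$-path from that successor. If this does not define an element of $A$, choose $\col(x)$ arbitrarily. Define $\col(y)$ symmetrically.

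Suppose $(x,y)\simeq\Test(H)$. By \eqref{five}, both states have witnesses. The fixed witnesses form a $t$-successor of $(x,y)$ that enables neither $\lambda_1$ nor $\lambda_2$. It is therefore bisimilar to a successor $\Out(\alpha,\beta,\xi,\eta)$ of $\Test(H)$. All its $t_1$-successors are bisimilar to $V_\xi$, and one of them has first entry $x''$. Proposition \ref{matrix}(1) gives $\xi=1$. Symmetrically $\eta=1$, so $(\alpha,\beta)\in H$.

The fixed $c$-successors form a state bisimilar to $L_{\alpha,\beta}$. Since $S_2$ never disables $\lambda_1$, we get $\col(x)=\alpha$. Likewise $\col(y)=\beta$.

(2) The state $x_i$ has only $t$-transitions, leading to:
\begin{itemize}
\item a \emph{probe} $\{\lambda_1\}+t_2\cdot\{\tilde y^\circ\}$;
\item a \emph{real child} with data $(\alpha_i,1)$;
\item a \emph{decoy child} with data $(\alpha,\xi)$, for each $(\alpha,\xi)\in A\times\{0,1\}$.
\end{itemize}
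Different $x_i$ have different children. The state $y_j$ has the probe $\{\lambda_2\}+t_1\cdot\{y^\circ\}$ and the corresponding children.

To a child of $x_i$ with data $(\alpha,\xi)$ and a child of $y_j$ with data $(\beta,\eta)$ we assign two displayed bits. They are $(\xi,\eta)$, unless $\xi=\eta=1$ and $(\alpha,\beta)\notin H_{ij}$. In that case at least one of the two children is a decoy, and the bit of each decoy is changed to 0. Thus a real child always displays 1.

The first displayed bits form a matrix whose rows are the $2|A||I|$ decoys of $S_1$ and whose columns are all children of $S_2$. Apply Proposition \ref{matrix}(2). Give each of these children its row or column state as its only $t_1$-successor, and give the real children of $S_1$ the $t_1$-successor $x^*$. Define the $t_2$-successors from the second displayed bits by the mirror construction. Finally, give each child of $S_1$ or $S_2$ a $c$-transition to a path of $\lambda_1$- or $\lambda_2$-transitions, respectively, whose length is its color.

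A pair of children is now bisimilar to the $\Out$ state with their colors and displayed bits. This state is always a successor of $\Test(H_{ij})$, and the pairs of decoys already give all its $\Out$ successors. The pairs that contain a probe give exactly the states \eqref{five}.
\end{IEEEproof}

\subsection{Line Specification}
The third specification lets each supervisor choose a position by its stopping time. Even positions belong to $S_1$ and odd positions to $S_2$. The \emph{type} $\tau(p)$ is 0 for $p=0$, is 1 for odd $p$, and is 2 for even $p>0$. The type of the next position is $\tau^+$, where $0^+=1$, $1^+=2$ and $2^+=1$. Put
\[
\mu_0=\mu_2=\lambda_2,\quad\mu_1=\lambda_1,\quad\Theta_0=\{0,*\},\quad\Theta_1=\Theta_2=\{1,2,*\}.
\]

\begin{Definition}
Given specification states $K=(K_0,K_1,K_2,K_*)$, define the following states for $\theta\in\{0,1,2,*\}$ and $\tau\in\{0,1,2\}$, where $\mathcal Z_\tau=\{Z_\theta:\theta\in\Theta_\tau\}$:
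\begin{align*}
Z_\theta&=a\cdot\{Z_\theta\}+b\cdot\{K_\theta\},\\
Z'_\tau&=\{\rho,u\}+a\cdot\{Z_\tau\}+b\cdot\{K_\tau\},\\
U_\tau&=\{\mu_\tau\}+a\cdot(\{U_\tau\}\cup\mathcal Z_\tau),\\
U'_\tau&=\{\mu_\tau,\rho\}+a\cdot(\{U_\tau\}\cup\mathcal Z_\tau),\\
U''_\tau&=\{\mu_\tau,\rho\}+a\cdot(\{U'_\tau,Z'_\tau\}\cup\mathcal Z_\tau),\\
W_\tau&=\{\lambda_1,\lambda_2,\rho\}+a\cdot(\{W_{\tau^+},U''_\tau,U_1,U_2\}\cup\mathcal Z_1\cup\mathcal Z_\tau).
\end{align*}
We write $\Line(K)$ for $W_0$.
\end{Definition}

The event $u$ plays no role until Section IV. For finite implementations we use the positions $0,\dots,2n$, where $n\ge3$. Here the next position is $p^+=p+1$ for $p<2n$, and $(2n)^+=1$. For positions of opposite parity, let $\theta(p,q)$ be $\tau(p)$ if $q=p^+$, be $\tau(q)$ if $p=q^+$, and be $*$ otherwise. In the first two cases $p$ and $q$ are \emph{adjacent}.

\begin{Proposition}\label{line}
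(1) Given an admissible pair and $h\ge1$, there are maps $f_0,\dots,f_h$ on the states of each $S_i$, independent of $K$, with the following property. If $(x,y)\simeq\Line(K)$, then
\[
(f_p(x),f_q(y))\simeq K_{\tau(\min(p,q))}
\]
for all even $p\le h$ and odd $q\le h$ with $|p-q|=1$.

(2) Let $v_0,\dots,v_{2n}$ be constructed states, with $v_p$ in the automaton that owns $p$. There are constructed states $x$ and $y$, depending only on the even-indexed and the odd-indexed $v_p$ respectively, with the following property. If $(v_p,v_q)\simeq K_{\theta(p,q)}$ for all even $p$ and odd $q$, then $(x,y)\simeq\Line(K)$.
\end{Proposition}
\begin{IEEEproof}
(1) For each state of $S_i$, fix three $a$-successors: \emph{wait}, which enables $\rho$ and $\lambda_i$; \emph{stop}, which enables $\rho$ but not $\lambda_i$; and an arbitrary one, \emph{next}. If no successor qualifies for wait or stop, use next instead. Also fix a $b$-successor. When there is no successor on the required event, use the state itself. The map $f_p$ applies wait $p$ times, stop twice, next $h-p$ times, and then the $b$-successor.

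Follow $f_p$ in the owner of $p$ and $f_{p+1}$ in the other automaton, and put $\tau=\tau(p)$. The first $p$ steps lead to a pair bisimilar to $W_\tau$. The following step leads to $U''_\tau$, and the one after it to $Z'_\tau$. At each of these steps, the named state is a successor in the specification, so the required local successors exist. It is also the only successor with that pattern of $\rho,\lambda_1,\lambda_2$, so the fixed choices lead to it. All further $a$-steps lead to $Z_\tau$, and $b$ leads to $K_\tau$.

(2) For each position $p$ owned by $S_i$, construct the \emph{stopped} states
\begin{gather*}
s_p=a\cdot\{s_p\}+b\cdot\{v_p\},\\
s'_p=\{\rho,u\}+a\cdot\{s_p\}+b\cdot\{v_p\},\qquad s''_p=\{\rho,u\}+a\cdot\{s'_p\}+b\cdot\{v_p\}.
\end{gather*}
For every position $p$, the automaton $S_i$ also has a state $w_p$ with loops $\{\lambda_i,\rho\}$. Its $a$-successors are $w_{p^+}$, all $s_q$ with $q\ne0$ owned by $S_i$, and, if $S_i$ owns $p$, the state $s''_p$. Let $x$ and $y$ be the two states $w_0$.

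Relate pairs to specification states by the following table, in which the state of the owner of $p$ is written first.
\[
\begin{array}{l|l}
(w_p,w_p)&W_{\tau(p)}\\
(s''_p,w_{p^+})&U''_{\tau(p)}\\
(s'_p,w_{p^{++}})&U'_{\tau(p)}\\
(s_p,w_q),\ q\ne0&U_{\tau(p)}\\
(s'_p,s''_{p^+})&Z'_{\tau(p)}\\
\text{stopped at }p\text{ and }q,\text{ at least one unprimed}&Z_{\theta(p,q)}
\end{array}
\]
The loops agree in every row, and the $b$-transitions match by assumption.

For the $a$-transitions, fix $p$ and let $q$ range over the nonzero positions of the other parity. Then $\theta(p,q)$ ranges over exactly $\Theta_{\tau(p)}$, because $n\ge3$. In rows two to four, the moves of the waiting automaton to the states $s_q$ therefore give exactly $\mathcal Z_{\tau(p)}$. Its other moves give $U'_{\tau(p)}$ and $Z'_{\tau(p)}$ in row two, $U_{\tau(p)}$ in row three, and $U_{\tau(p)}$ and possibly a member of $\mathcal Z_{\tau(p)}$ in row four.

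In row one, the successors that use $s''_p$ give $U''_{\tau(p)}$ and $\mathcal Z_{\tau(p)}$. The others give $W_{\tau(p)^+}$, $U_1$, $U_2$ and $\mathcal Z_1$. Each of the last two rows has a single $a$-successor, which lies in row six. Hence the table, together with $\simeq$, is a bisimulation.
\end{IEEEproof}

\subsection{The Lower Bound}

\begin{Definition}
Given a machine $\mathcal M$ and an odd $d\ge3$, take $(A,\alpha_0,B)$ from Lemma \ref{tiling}. Let $H(\theta,\theta')=A\times B$ if $\theta$ or $\theta'$ is $*$. Otherwise let $H(\theta,\theta')$ consist of the pairs $(\alpha,\beta)$ such that
\[
\alpha=\beta(\theta\bmod2,\ \theta'\bmod2),\qquad\text{and }\alpha=\alpha_0\text{ if }\theta=\theta'=0.
\]
Put $K_\theta=\Line\bigl((\Test(H(\theta,\theta')))_{\theta'}\bigr)$. The specification $R_{\mathcal M,d}$ is the accessible automaton with initial state $\Line((K_\theta)_\theta)$.
\end{Definition}

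It has at most $8d+O(|A||B|)$ states and is computable in time polynomial in $d$ and the size of $\mathcal M$.

\begin{Proposition}\label{red}
(1) Suppose that an admissible pair satisfies $S_1\times S_2\simeq R_{\mathcal M,d}$. Then $\mathcal M$ does not reject. If $\mathcal M$ returns at time $T$, then each $S_i$ has at least $T$ states.

(2) Suppose that $\mathcal M$ returns at time $T$, and put $n=T(T+3)$. If
\begin{equation}\label{cap}
2(|A|+|B|)(n+1)^2\le\tw(d-1),
\end{equation}
then $R_{\mathcal M,d}\simeq S_1\times S_2$ for finite automata such that $S_1$ ignores $\lambda_2$ and $S_2$ ignores $\lambda_1$.
\end{Proposition}
\begin{IEEEproof}
(1) Let $x_0,y_0$ be the initial states. Fix $h$, take the maps $f_0,\dots,f_{2h}$ from Proposition \ref{line}(1), and put
\begin{align*}
\alpha_{ij}&=\col(f_{2j}(f_{2i}(x_0)))&&(0\le i,j\le h),\\
\beta_{ij}&=\col(f_{2j+1}(f_{2i+1}(y_0)))&&(0\le i,j<h).
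\end{align*}
Apply Proposition \ref{line}(1) twice and then Proposition \ref{test}(1). This gives $\alpha_{00}=\alpha_0$ and $\beta_{ij}(k,l)=\alpha_{i+k,j+l}$ for $k,l\in\{0,1\}$. So $(\alpha_{ij})$ is a tiling. Its $i$th row is determined by the state $f_{2i}(x_0)$ and, for $i<h$, also by the state $f_{2i+1}(y_0)$. Both claims follow from Lemma \ref{tiling}.

(2) Take a tiling of $\mathbb Z_n^2$, and let position $p$ stand for the coordinate $\lfloor p/2\rfloor\bmod n$. Let $I$ be the set of pairs of even positions, colored by the value of the tiling at that point. Let $J$ be the set of pairs of odd positions, colored by the block whose $(0,0)$ corner is at that point. The colors of $(p,p')\in I$ and $(q,q')\in J$ belong to $H(\theta(p,q),\theta(p',q'))$. By \eqref{cap} and Proposition \ref{test}(2), there are constructed states with
\[
(v_{p,p'},v_{q,q'})\simeq\Test\bigl(H(\theta(p,q),\theta(p',q'))\bigr).
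\]
For each position $p$, apply the construction of Proposition \ref{line}(2) to the family $(v_{p,p'})_{p'}$, and call the resulting state $v_p$. Then $(v_p,v_q)\simeq K_{\theta(p,q)}$ for all even $p$ and odd $q$. A second application gives the initial states.
\end{IEEEproof}

\begin{Theorem}\label{main}
Let $\Sigma,\Sigma_{c,1},\Sigma_{c,2}$ be as fixed above, let $\Sigma_o=\Sigma$, and let the plant be one marked state with a loop on every event.

(1) Deciding whether a specification is achievable is TOWER-complete.

(2) For every sufficiently large $N$, there is an achievable specification with at most $N$ states such that, in every solution, both supervisors have at least $\tw(\lfloor N/9\rfloor)$ states.

Both statements also hold for decomposability with $\Sigma_i=\Sigma_{c,i}$.
\end{Theorem}
\begin{IEEEproof}
Every decomposition is an admissible pair, and Proposition \ref{red}(2) produces a decomposition. So the two problems can be treated together.

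(1) Membership is Remark \ref{member}. For hardness, take a language decided in time $\tw(e(|w|))$, with $e$ elementary. Given $w$, let $\mathcal M_w$ write $w$ and run the decision procedure. On a negative answer it rejects. On a positive answer it erases its tape and restores its initial configuration. The return time is then polynomial in $|w|+\tw(e(|w|))$. Hence \eqref{cap} holds for an odd $d=e(|w|)+|w|+O(1)$. By Proposition \ref{red}, $R_{\mathcal M_w,d}$ is achievable exactly when $w$ is in the language. This reduction is elementary.

(2) Put $k=\lfloor N/9\rfloor$. A machine with $O(\log k)$ states and a fixed tape alphabet can write $k$ in binary, write $\tw(k)$ in unary, erase its tape and return. For large $k$, its return time lies between $\tw(k)$ and $\tw(k+1)$. Then \eqref{cap} holds for the odd $d\in\{k+3,k+4\}$. The specification has at most $8k+(\log k)^{O(1)}\le N$ states, and Proposition \ref{red} gives the claim.
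\end{IEEEproof}

\section{Partial Observation}
Under full observation, the line specification had to account for pairs of nonadjacent positions. Handling those pairs required the large matrices, and hence condition \eqref{cap}. One unobservable event lets the plant discard them without informing the supervisors.

\begin{Definition}
Let $\Sigma_o=\Sigma\setminus\{u\}$. The plant $G_u$ has the marked states $0$ and $1$, with $0$ initial. It has a $u$-transition from $0$ to $1$ and a $b$-transition from $1$ to $0$. All events other than $u$ and $b$ are self-loops at both states. For a specification state $Q$, write $(x,y)\approx_gQ$ if $(g,x,y)\simeq(g,Q)$ in the respective products with $G_u$.
\end{Definition}

Note that $(x,y)\simeq Q$ implies $(x,y)\approx_gQ$.

\begin{Proposition}\label{line2}
For admissible pairs whose $u$-transitions are self-loops, Proposition \ref{line} holds with $\approx_0$ in place of $\simeq$. In part (2), the hypothesis is then needed only for adjacent $p$ and $q$.
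\end{Proposition}
\begin{IEEEproof}
For (1), use the same maps. Until $Z'_\tau$ is reached, the argument involves only $a,\rho,\lambda_1,\lambda_2$, which are loops of the plant. It gives a pair $(x',y')\approx_0Z'_\tau$. Now execute $u$. Neither supervisor changes state, so $(x',y')\approx_1Z'_\tau$. The remaining $a$-steps keep the plant at 1. Then $b$ leads to $K_\tau$ with the plant at 0.

For (2), use the same states and the same table. Attach plant state 0 to every entry. Attach plant state 1 only to the entries in which both automata are stopped at adjacent positions. The event $u$ is enabled only in row five, whose positions are adjacent, and stopped automata keep their positions. So transitions on all events other than $b$ match within this relation. The event $b$ occurs only in plant state 1, where the hypothesis for adjacent positions applies.
\end{IEEEproof}

\begin{Theorem}\label{undec}
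For the plant $G_u$, the observable set $\Sigma\setminus\{u\}$ and the controllable sets fixed above, achievability is undecidable. It remains undecidable if the supervisors must be finite. In particular, no computable function of the specification bounds the size of the smallest finite supervisors.
\end{Theorem}
\begin{IEEEproof}
Given $\mathcal M$, choose an odd $d\ge3$ with $18(|A|+|B|)^2\le\tw(d-1)$. Take the specification $G_u\times R_{\mathcal M,d}$.

Suppose that some supervisors achieve it. Delete their $u$- and $b$-transitions, and take the coloring of Proposition \ref{test}(1) for the resulting admissible pair. No state reachable from $\Test(H)$ enables $u$ or $b$, and all other events keep the plant at 0. Hence $(x,y)\approx_0\Test(H)$ implies $(x,y)\simeq\Test(H)$ after the deletion, and so $(\col(x),\col(y))\in H$. With this coloring and the maps of Proposition \ref{line2} for the original supervisors, the proof of Proposition \ref{red}(1) produces tilings of all squares. Thus $\mathcal M$ does not reject.

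Suppose next that $\mathcal M$ returns at some time $T$. Take a tiling of $\mathbb Z_n^2$, where $n=T(T+3)$ is even. Put $\langle0\rangle=0$, and for $p>0$ let $\langle p\rangle\in\{1,2,3,4\}$ be congruent to $p$ modulo 4. For $k\in\{0,2,4\}$ and $l\in\{1,3\}$, define
\[
\vartheta(k,l)=\begin{cases}0&k=0,\\2&k\ne0\text{ and }l\equiv k+1\pmod4,\\1&\text{otherwise}.\end{cases}
\]
Since 4 divides $2n$, we have $\theta(p,q)=\vartheta(\langle p\rangle,\langle q\rangle)$ whenever an even $p$ and an odd $q$ are adjacent.

Apply Proposition \ref{test}(2) to $I=A\times\{0,2,4\}^2$ and $J=B\times\{1,3\}^2$, colored by their first entries. To $(\alpha,k,k')$ and $(\beta,l,l')$ assign the relation $H(\vartheta(k,l),\vartheta(k',l'))$ if it contains $(\alpha,\beta)$, and $A\times B$ otherwise. Our choice of $d$ suffices, whatever the value of $T$.

For positions $p,p'$ of equal parity, let $v_{p,p'}$ be the resulting state indexed by their color, as in Proposition \ref{red}(2), and by $\langle p\rangle,\langle p'\rangle$. If the even positions $p,p'$ are adjacent to $q,q'$ respectively, then
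\[
(v_{p,p'},v_{q,q'})\simeq\Test\bigl(H(\theta(p,q),\theta(p',q'))\bigr).
\]
Two applications of Proposition \ref{line2} now give finite automata that achieve the specification. Their $u$-transitions are self-loops, so they are supervisors.

A decision procedure for either version of the problem would thus separate the machines that return from those that reject. No algorithm does this, because the sets of programs halting with output 0 and with output 1 are recursively inseparable. A computable size bound would decide the finite version by enumeration.
\end{IEEEproof}

\begin{Remark}
Following \cite{sll}, one may ask for a maximal achievable subautomaton, obtained by deleting states of the specification. An accessible specification is achievable exactly when it is its own unique maximal achievable subautomaton. So finding one, or reporting that none exists, is TOWER-hard in the setting of Theorem \ref{main} and is not computable in the setting of Theorem \ref{undec}. Under the assumptions of Theorem \ref{small}, all of them can be found by enumeration, which also decides whether a supremal one exists.
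\end{Remark}

\section{EXAMPLE}
Consider a workstation served by two robots. A part arrives (event $t$), and robot $i$ may work on it (event $\lambda_i$). The plant permits everything. Both supervisors see all events, and only supervisor $i$ can stop robot $i$. The specification
\[
R=t\cdot\{\emptyset,\{\lambda_1\},\{\lambda_2\}\}
\]
requires that the part be assigned on arrival to robot 1, to robot 2 or to neither, and that all three outcomes be possible.

The language of $R$ is easy to enforce. Each supervisor enables its robot after $t$ and disables it once the other robot has worked. The automaton $R$ is nevertheless not achievable. Each $S_i$ would need a $t$-successor that enables $\lambda_i$, and their product would enable both events. Deleting either $\{\lambda_1\}$ or $\{\lambda_2\}$ leaves an achievable subautomaton, in which one supervisor makes the whole choice. So $R$ has two maximal achievable subautomata and no supremal one, even under full observation.

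The lower bound exploits the same fact, that every choice of one supervisor is combined with every choice of the other. In the proof of Proposition \ref{matrix}, the numbers $n_0,\dots,n_4$ are $6$, $8$, $16$, $256$ and $2^{128}$. The $2^{128}$ states $x_i^4$ are pairwise non-bisimilar, since the states $y_j^4$ distinguish them. Yet all pairs $(x_i^4,y_j^4)$, together with everything they reach, are described by 32 specification states.

\section{CONCLUSIONS}
Dividing bisimilarity control between two fully observing nondeterministic supervisors raises their worst-case size from the exponential bound for one supervisor to a tower of linear height. The existence problem becomes TOWER-complete, as does decomposition into two components. With one unobservable event that both supervisors control, the control problem is undecidable, although their observations are identical. Both lower bounds use jointly controllable events. The case of disjoint controllable sets is not settled here.

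\end{document}
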